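# Detecting Serial Dependence in Indirectly Observed Object-Valued Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests based on auto-distance covariance detect serial dependence of order $1/n$ from $n$ fully observed objects. In applications, each object is first reconstructed from measurements. We determine, up to constants, the smallest dependence that any test can detect from those measurements, for stationary series whose $\beta$-mixing coefficients have summable square roots. For arbitrary distributions on $[0,1]$ with the $p$-Wasserstein metric, $1\le p\le2$, each seen through $N$ draws, the boundary is $n^{-1}+\{N\min(N,\log n)\}^{-1/(2p)}$. For curves whose Sobolev norm of order $s$ has bounded fourth moment, seen in Gaussian white noise of variance $1/N$, it is $n^{-1}+(N\log n)^{-1/2}+(N\log^{3/2}n)^{-2s/(4s+1)}$. We also show that linear pre-smoothing can lose a power of $N$. For every sequence of deterministic linear smoothers that reproduce constants and have vanishing variance, we construct dependence of order at least $(N\log^2n)^{-s/(2s+1)}$ against which the wild bootstrap test on the smoothed curves has trivial asymptotic power.

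## 1 Introduction

The objects in an object-valued time series are seldom recorded directly. An age-at-death distribution is estimated from individual deaths, and an intraday return curve is smoothed from noisy prices. Distances between the reconstructions are then used as though they were distances between the objects.

Distance covariance (Székely et al., 2007) was extended to metric spaces by Lyons (2013) and to time series by Zhou (2012); see also Davis et al. (2018) and, for a kernel version, Li et al. (2026). Jiang, Gao and Shao (2024) combined the auto-distance covariances at all lags into a Cramér–von Mises test of serial independence for random objects. Their theory assumes full observation. In their conclusion they ask how pre-processing affects the test, and point to the phase transition between sparse and dense functional data (Zhang and Wang, 2016). For estimating a mean curve of smoothness $s$, that transition occurs at $N\asymp n^{1/(2s)}$ measurements per curve (Cai and Yuan, 2011).

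Earlier work on related tests gives sufficient conditions for ignoring the reconstruction error. Dehling et al. (2020) treat distance covariance for noiseless discretized paths. Miao et al. (2023) treat a kernel test after wavelet denoising, and Chang et al. (2026) a white noise test after smoothing. Milošević and Petrović (2026) study distance correlation tests for vectors with measurement error. Minimax lower bounds for kernel discrepancies under direct observation are given by Cribeiro-Ramallo et al. (2026). To our knowledge, none of this work identifies how much auto-distance covariance can be hidden by noise or by sampling within an object.

We answer this question for the two data types in the applications of Jiang et al. (2024), under the assumptions of Section 2.2. The full-data rate $1/n$ is attainable if and only if
$$
N\gtrsim \frac{n^{2p}}{\log n}\quad\text{for distributions under }W_p,\qquad
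N\gtrsim \frac{n^{2+1/(2s)}}{\log^{3/2}n}\quad\text{for noisy curves.}
$$
In the worst case, the 2-Wasserstein metric thus requires nearly $n^4$ draws per distribution. We find the exact order of the detection boundary for every $N$. The lower bounds apply to all tests and use only 1-dependent series.

The usual pre-processing behaves differently in the two models. Empirical distributions lose at most a logarithmic factor, whereas linear smoothing of curves can lose a power of $N$. Our optimal tests keep the statistic of Jiang et al. (2024) and compute it from bias-corrected distances.

Several ideas are borrowed. The pairing of moment matching with polynomial approximation goes back to Lepski et al. (1999) and Cai and Low (2011); see also Jiao et al. (2018). The exponent $2s/(4s+1)$ is that of signal detection (Ingster, 1993). The scale $\{N\min(N,\log n)\}^{-1/2}$ is known from the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). We also use deconvolution kernels (Stefanski and Carroll, 1990) and a dyadic transport bound (Dereich et al., 2013). The main new steps are a multiscale deconvolution that reaches the binomial scale over all distributions on $[0,1]$, a radial construction and a matching distance estimator that identify the factor $\log^{3/2}n$, and the example for linear smoothers.

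Throughout, $|\cdot|$ is a Hilbert space norm and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. Positive constants $c,C$ may change from line to line. They may depend on the fixed model parameters, but never on $n$, $N$ or the law of the series.

Section 2 describes the statistic and the models. Section 3 gives the detection boundaries, Section 4 treats pre-smoothing, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Auto-distance covariance

Let $(\Omega,d)$ be a separable metric space of negative type, so that $d(x,x')=|\phi(x)-\phi(x')|^2$ for a map $\phi$ into a Hilbert space. Subsets of $L_p$, $1\le p\le2$, have this property (Lyons, 2013). For a stationary series with a finite first moment, put $\phi_t=\phi(X_t)-\mathbb E\phi(X_t)$. The auto-distance covariance is
$$
V(k)=4|C_k|^2,\qquad C_k=\mathbb E(\phi_t\otimes\phi_{t-k}).
$$
Equivalently, $V(k)=\iint d(x,x')d(y,y')\,\mathrm d\Theta(x,y)\,\mathrm d\Theta(x',y')$, where $\Theta$ is the law of $(X_t,X_{t-k})$ minus the product of its marginals. We measure serial dependence by
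$$
\Delta=\Big\{\sum_{k\ge1}k^{-2}V(k)^2\Big\}^{1/2}.
$$
Up to a constant, this is the $L_2$ distance between the generalized spectral distribution function of Jiang et al. (2024) and its value under independence.

For a symmetric array $a=(a_{ij})$ and $m=n-k\ge4$, let
$$
V_n(k;a)=\operatorname{ave}\ a_{ij}\,(a_{i-k,j-k}-2a_{i-k,q-k}+a_{q-k,r-k}),\tag{2.1}
$$
where the average is over distinct $i,j,q,r\in\{k+1,\dots,n\}$. This is the $\mathcal U$-centered estimator of Székely and Rizzo (2014). It is unchanged if $f_i+f_j$ is added to $a_{ij}$. Define
$$
T_n(a)=\Big\{\sum_{k=1}^{n-4}k^{-2}(1-k/n)^2V_n(k;a)^2\Big\}^{1/2}.
$$
Write $T_n$ for its value at $a_{ij}=d(X_i,X_j)$. The statistic of Jiang et al. (2024) is $\mathrm{CvM}_n=n^2T_n^2/(2\pi)$.

### 2.2 Observation models

We observe $Y_1,\dots,Y_n$. Given the latent series they are independent, and the law of $Y_t$ depends only on $X_t$.

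**Model D (distributions).** Fix $p\in[1,2]$. The space $\Omega$ consists of all probability measures on $[0,1]$, and $d=W_p$ is the $L_p$ distance between quantile functions. The observation $Y_t$ consists of $N\ge1$ independent draws from $X_t$.

**Model F (curves).** Fix $s>0$. Let $\Omega=L_2[0,1]$, with trigonometric basis $e_1\equiv1,e_2,\dots$, and put $|x|_s^2=\sum_jj^{2s}\langle x,e_j\rangle^2$. We assume $\mathbb E|X_t|_s^4\le1$. The observation is $Y_t=X_t+N^{-1/2}\varepsilon_t$, where $\varepsilon_t$ is standard Gaussian white noise and $N\ge1$ is known.

**Assumption 2.1.** The series $\{X_t\}$ is strictly stationary, and its $\beta$-mixing coefficients satisfy $\sum_{h\ge1}\beta(h)^{1/2}\le\kappa$ for a fixed $\kappa\ge1$.

Let $H_0$ state that $\{X_t\}$ is i.i.d. In either model define
$$
\mathcal R(\epsilon)=\inf_{\varphi}\Big\{\sup_{H_0}\mathbb E\varphi+\sup_{\Delta\ge\epsilon}\mathbb E(1-\varphi)\Big\}.
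$$
The infimum is over all possibly randomized tests based on $Y_1,\dots,Y_n$. The suprema are over series in the model that satisfy Assumption 2.1, and an empty supremum is zero.

**Definition 2.1.** We call $r_{n,N}$ the *detection boundary* if, for every $\alpha\in(0,1)$, there are $c_\alpha,C_\alpha,n_\alpha>0$ such that, for all $n\ge n_\alpha$ and $N\ge1$,
$$
\mathcal R(c_\alpha r_{n,N})\ge1-\alpha,\qquad \mathcal R(C_\alpha r_{n,N})\le\alpha .
$$

## 3 Test statistics and detection boundaries

### 3.1 Test statistics from estimated distances

Let $\hat d$ be a symmetric function of two observations, each of which may include auxiliary random variables. Suppose that, for all $x,x'$ and independent observations $Y,Y'$ of them,
$$
|\mathbb E\hat d(Y,Y')-d(x,x')|\le b(x)+b(x'),\qquad \|\hat d(Y,Y')-\mathbb E\hat d(Y,Y')\|_4\le\eta.\tag{3.1}
$$
Put $\tau=\|b(X_t)\|_4$, and let $\hat T_n$ be $T_n(a)$ at $a_{ij}=\hat d(Y_i,Y_j)$.

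**Proposition 3.1.** *Let $n\ge8$, and let $\{X_t\}$ be stationary with $\|d(o,X_t)\|_4\le1$ for some $o\in\Omega$.*

*(i) Under $H_0$, $\|\hat T_n\|_2\le C(1+\tau+\eta)^2/n$.*

*(ii) Without any mixing condition, $\|\hat T_n-T_n\|_2\le C\tau(1+\tau)+C\eta(1+\tau+\eta)n^{-1/2}$.*

*(iii) Under Assumption 2.1, $\mathbb E(\Delta/4-T_n)_+\le C/n$.*

Suppose in particular that, for some $\delta\le2$,
$$
\tau\le C\delta,\qquad \eta\le C\delta n^{1/4}.\tag{3.2}
$$
Then $\|\hat T_n-T_n\|_2\le C\delta$. Consider the test that rejects when $\hat T_n$ exceeds a large multiple of $n^{-1}+\delta$. By Markov's inequality, both of its error probabilities are small once $\Delta$ exceeds a still larger multiple. A single estimated distance may therefore be very noisy, provided that its bias is small.

### 3.2 Univariate distributions

**Theorem 3.1.** *In Model D under Assumption 2.1, the detection boundary is*
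$$
r_{n,N}=\frac1n+\{N\min(N,\log n)\}^{-1/(2p)}.
$$

There are three regimes. For $N\lesssim\log n$, the boundary is $N^{-1/p}$, and a longer series does not improve it. For $\log n\lesssim N\lesssim n^{2p}/\log n$, it is $(N\log n)^{-1/(2p)}$. For larger $N$, it is $1/n$.

**Remark 3.1.** On $[0,1]$, $W_p^p$ is at most the Kolmogorov distance. By the Dvoretzky–Kiefer–Wolfowitz inequality, the distance between empirical distributions therefore satisfies (3.2) with $\delta=N^{-1/(2p)}$. It is optimal up to a factor $(\log n)^{1/(2p)}$.

**Remark 3.2.** The least favorable distributions have three atoms, but regularity alone does not make pre-processing harmless. For $p=2$, dependence of order $\{N\min(N,\log n)\}^{-1/2}$ remains undetectable within a two-parameter family of smooth densities with values in $[3/4,5/4]$; see Appendix B. Even there, the rate $1/n$ requires $N\gtrsim n^2/\log n$.

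### 3.3 Functional time series

**Theorem 3.2.** *In Model F under Assumption 2.1, the detection boundary is*
$$
r_{n,N}=\frac1n+(N\log n)^{-1/2}+(N\log^{3/2}n)^{-2s/(4s+1)}.
$$
*It is attained by a test that depends on neither $s$ nor $\kappa$.*

The second term matters only when $N$ is at most a power of $\log n$. The third comes from series in which the level of one curve controls the amplitude of a small, randomly oriented oscillation in the next.

## 4 Pre-smoothing

A common practice is to smooth each curve and run the test on the results. Let $A_n$ be a deterministic Hilbert–Schmidt operator on $L_2[0,1]$, let $N=N_n$, and put $\hat X_t=A_nY_t$.

**Assumption 4.1.** $A_ne_1=e_1$, and $h_n:=|A_n|_{\rm HS}/\sqrt N\to0$.

Here $h_n^2$ is the integrated variance of the smoothed noise. The assumption covers projection on $o(N)$ Fourier or B-spline basis functions whose span contains the constants.

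The wild bootstrap of Jiang et al. (2024) replaces $V_n(k)$ by
$$
V_n^*(k)=\frac1{m(m-3)}\sum_{i\ne j}w_i(k)w_j(k)\tilde a_{ij}(k)\tilde b_{ij}(k).
$$
The $w_i(k)$ are independent random signs, and $\tilde a(k),\tilde b(k)$ are the $\mathcal U$-centered distance arrays of the current and lagged objects. The test rejects when $\mathrm{CvM}_n$ exceeds the conditional $(1-\alpha)$-quantile of its bootstrap version.

**Theorem 4.1.** *Under Assumption 4.1, there is a sequence of stationary 1-dependent series in Model F with*
$$
V(1)\ge c\,(N\log^2n)^{-s/(2s+1)}
$$
*for which the wild bootstrap test of level $\alpha\in(0,1)$, applied to $\hat X_1,\dots,\hat X_n$, rejects with probability tending to $\alpha$.*

If $N=n^a$ with $0<a<2+1/s$, this dependence exceeds the boundary of Theorem 3.2 by a power of $n$. The loss is then caused by the procedure, since another test detects the dependence from the same data.

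**Remark 4.1.** Projection on $D\asymp N^{1/(2s+1)}$ basis functions satisfies (3.2) with $\delta=N^{-s/(2s+1)}$. The exponent in Theorem 4.1 is thus attained by a linear smoother, with the threshold of Section 3.1.

## 5 Conclusion

We have found the cost of indirect observation for auto-distance covariance in two basic models. Near the null hypothesis, $V(k)$ is sensitive to structure finer than the resolution of the measurements. This is why the dense regime begins so much later than it does for mean estimation.

Our tests are designed to establish rates. Their thresholds contain constants that we have not optimized, and we make no claim about finite-sample performance. Unknown noise levels and nonlinear or data-dependent smoothers are not covered.

# Appendices

## A Auxiliary Lemmas

We repeatedly use
$$
x^{\vartheta}=c_\vartheta\int_0^\infty(1-e^{-vx})v^{-1-\vartheta}\,\mathrm dv\quad(x\ge0,\ 0<\vartheta<1),\qquad c_{1/2}=\frac1{2\sqrt\pi},\tag{A.1}
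$$
and the energy distance
$$
\mathcal E(\mu,\mu')=-\iint d\ \mathrm d(\mu-\mu')\,\mathrm d(\mu-\mu')=2\Big|\int\phi\,\mathrm d(\mu-\mu')\Big|^2.\tag{A.2}
$$

**Lemma A.1.** *Let $\{U_t\}$ be stationary and 1-dependent, and put $Z_i=(U_i,U_{i-k})$. Let $g$ have $l\in\{2,3,4\}$ arguments and integrate to zero in each against the law of $Z_i$. Then the average of $g(Z_{i_1},\dots,Z_{i_l})$ over distinct indices in $\{k+1,\dots,n\}$ has $L_2$ norm at most $Cm^{-1}\max\|g(Z_{i_1},\dots,Z_{i_l})\|_2$, uniformly in $k\le n-4$.*

*Proof.* Expand the square. Link two of the $2l$ indices if their difference is within one of $0$, $k$ or $-k$. If an index has no link, its $Z$ is independent of all the others, and the term has mean zero. Otherwise the links form at most $l$ connected components, which leaves $O(m^l)$ choices out of at least $cm^{2l}$. Apply the Cauchy–Schwarz inequality to these terms. ∎

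**Lemma A.2.** *For each integer $J\ge1$ there are probability measures $G_0,G_1$ on $[0,1]$ whose moments agree up to order $J$, and such that*
$$
\int x^2\,\mathrm dG_b\le CJ^{-4}\quad(b=0,1),\qquad G_0\{0\}\ge c_0,\qquad G_1[(4J)^{-2},1]=1,
$$
*where $c_0>0$ is universal.*

*Proof.* For $-4J<j\le4J$, put $t_j=\pi j/(4J)$ and $x_j=\sin^2(t_j/2)$. Let
$$
K(t)=\Big\{\frac{\sin(Jt/2)}{J\sin(t/2)}\Big\}^6 .
$$
For $0\le l\le J$, the function $K(t)\sin^{2l}(t/2)$ is a trigonometric polynomial of degree less than $4J$. Hence $\sum_j(-1)^jK(t_j)x_j^l=0$.

Give $x_j$ weight $K(t_j)$, using even $j$ for $G_0$ and odd $j$ for $G_1$, and normalize. The two normalizing constants agree by the case $l=0$. They lie in $[1,C]$, because $K(0)=1$ and $K(t_j)\le(4/|j|)^6$. The remaining claims follow from $j^2/(16J^2)\le x_j\le\pi^2j^2/(64J^2)$. ∎

**Lemma A.3.** *Let $\lambda_0,\lambda_1$ be laws with bounded support in a Hilbert space, with $\lambda_0\{0\}\ge c_0$ and $\lambda_1\{|w|\ge r\}=1$. Put $\lambda=\lambda_0-\lambda_1$. For fixed $\gamma\in(0,1]$,*
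$$
-\iint|w-w'|^\gamma\,\mathrm d\lambda\,\mathrm d\lambda\ge c\,r^\gamma .
$$

*Proof.* By (A.1), the left side is $c_{\gamma/2}\int_0^\infty M_vv^{-1-\gamma/2}\mathrm dv$, where $M_v=\iint e^{-v|w-w'|^2}\mathrm d\lambda\,\mathrm d\lambda$. The Gaussian kernel is positive definite. Thus $M_v\ge0$, and the Cauchy–Schwarz inequality against the point mass at zero gives
$$
M_v^{1/2}\ge\int e^{-v|w|^2}\mathrm d\lambda\ge c_0-e^{-vr^2}.
$$
Integrate over $v\ge r^{-2}\log(2/c_0)$. ∎

All our examples have the following form. Let $B_t$ be i.i.d. fair bits. Given the bits, let $\xi_t$ be independent with laws $\lambda_{B_{t-1}}$, and set
$$
X_t=x(B_t,\xi_t).\tag{A.3}
$$
This series is stationary and 1-dependent, so it satisfies Assumption 2.1. Its *null version* takes $\xi_t\sim\lambda_0$ for every $t$, and is i.i.d. We write $H^2=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance, and note that $H^2\le\int|f-g|$.

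**Lemma A.4.** *Suppose that $d(x(b,w),x(b',w'))=\{a|b-b'|+\varrho(w,w')\}^\vartheta$. Here $a>0$ and $\vartheta\in(0,1]$ are fixed, and $\varrho\ge0$ is a kernel of negative type with $\mathbb E\varrho(\xi,\xi')\le1$ for independent copies $\xi,\xi'$ of $\xi_t$.*

*(i) With $\lambda=\lambda_0-\lambda_1$, we have $V(1)\ge-c\iint\varrho^\vartheta\,\mathrm d\lambda\,\mathrm d\lambda$.*

*(ii) Suppose that, for each $b$, the laws of one observation of $x(b,\xi)$ under $\xi\sim\lambda_0$ and $\xi\sim\lambda_1$ satisfy $H^2\le h$. Then every test between (A.3) and its null version has total error at least $1-\sqrt{nh}$.*

*Proof.* (i) Given $B_{t-1}=b$, the objects $X_t$ and $X_{t-1}$ are independent, with laws $Q_b$ and $P_b$, say. Thus $\Theta=\frac14(Q_1-Q_0)\otimes(P_1-P_0)$, and
$$
V(1)=\tfrac1{16}\mathcal E(Q_0,Q_1)\,\mathcal E(P_0,P_1).
$$
The first factor is
$$
\mathcal E(Q_0,Q_1)=-\tfrac12\iint\varrho^\vartheta\mathrm d\lambda\,\mathrm d\lambda-\tfrac12\iint(a+\varrho)^\vartheta\mathrm d\lambda\,\mathrm d\lambda .
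$$
The last integral is nonpositive. This is immediate for $\vartheta=1$. For $\vartheta<1$ it follows from (A.1), since $e^{-v\varrho}$ is positive definite. For the second factor, $(a+y)^\vartheta-y^\vartheta$ is positive and nonincreasing in $y$, and $\mathbb P\{\varrho(\xi,\xi')\le2\}\ge1/2$. Hence
$$
\mathcal E(P_0,P_1)=2\,\mathbb E\{(a+\varrho)^\vartheta-\varrho^\vartheta\}\ge(a+2)^\vartheta-2^\vartheta .
$$

(ii) Given the bits, both laws of the data are products. The quantity $H^2$ is subadditive over products, and total variation is at most $H$. Average over the bits. ∎

For the next lemma, let $\bar N=N/4$, $1\le L\le N$ and $\omega_0=(\bar NL)^{1/2}$. Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For an integer $M\ge0$ define
$$
f_M(q)=\frac1{2\pi}\int e^{-i\omega q}\chi(\omega/\omega_0)(1+i\omega/\bar N)^M\,\mathrm d\omega .
$$
This is a real function with integral one.

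**Lemma A.5.** *Let $M$ be Poisson with mean $\bar N\theta$, where $0\le\theta\le1$. Then $\mathbb Ef_M$ has Fourier transform $\chi(\omega/\omega_0)e^{i\omega\theta}$, and*
$$
\Xi:=\int(1+\omega_0|q-\theta|)\,|f_M(q)|\,\mathrm dq\quad\text{satisfies}\quad\|\Xi\|_4\le CL^2e^{CL\theta}.
$$

*Proof.* The first claim follows from $\mathbb Ez^M=e^{\bar N\theta(z-1)}$. Put $\epsilon=\omega_0/\bar N\le2$, so that $\epsilon^2\bar N=L$. In the variable $y=\omega_0(q-\theta)$, the signed density $f_M$ has Fourier transform $\chi(t)G(t)$, where $G(t)=(1+i\epsilon t)^Me^{-i\omega_0\theta t}$. The Cauchy–Schwarz inequality and Plancherel's identity give $\Xi\le C\sup_{|t|\le2}(|G|+|G'|+|G''|)$. Moreover,
$$
\frac{G'}G=i\epsilon(M-\bar N\theta)+\frac{\epsilon^2tM}{1+i\epsilon t},\qquad\Big(\frac{G'}G\Big)'=\frac{\epsilon^2M}{(1+i\epsilon t)^2}.
$$
Hence $\Xi\le CA^2(1+4\epsilon^2)^{M/2}$, where $A=1+\epsilon|M-\bar N\theta|+\epsilon^2M$. Poisson moment bounds give $\|A\|_{16}\le CL$. The generating function gives $\mathbb E(1+4\epsilon^2)^{4M}\le e^{CL\theta}$. Apply Hölder's inequality. ∎

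Let $\Pi_D$ denote the projection on $e_1,\dots,e_D$.

**Lemma A.6.** *In Model F, let $L\ge1$ be an integer, $(NL)^{-1/2}\le\delta\le1$ and $D=\lceil N^2L^3\delta^4\rceil$. There is an estimator satisfying (3.1) with $b(x)=C\delta+|x-\Pi_Dx|$ and $\eta=C\delta e^{3L}$, where $C$ is universal.*

*Proof.* Put $Z=\Pi_D(Y-Y')$ and $\theta=\Pi_D(x-x')$. Then $Z$ is Gaussian with mean $\theta$ and covariance $(2/N)I_D$. Let $u=(40L^2\delta^2)^{-1}$. For $0\le v\le Lu$, set $\rho=4v/N$, so that $\rho\le1/10$ and $D\rho^2\le L/50$. Define
$$
g_v=(1-\rho)^{-D/2}\exp\{-v|Z|^2/(1-\rho)\}.
$$
Gaussian integration gives
$$
\mathbb Eg_v=e^{-v|\theta|^2},\qquad \mathbb Eg_v^8=\{(1-\rho)^7(1+7\rho)\}^{-D/2}e^{-8v|\theta|^2/(1+7\rho)}.
$$
Since $(1-\rho)^7(1+7\rho)\ge1-49\rho^2\ge e^{-98\rho^2}$, we have $\|g_v\|_8\le e^{L-v|\theta|^2/2}$. The dimension-free Gaussian Poincaré inequality (Pisier, 1986) states that $\|f(Z)-\mathbb Ef(Z)\|_4\le CN^{-1/2}\|\,|\nabla f(Z)|\,\|_4$. It yields
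$$
\|g_v-\mathbb Eg_v\|_4\le CN^{-1/2}v\big(|\theta|+\sqrt{D/N}\big)e^{L-v|\theta|^2/2}.\tag{A.4}
$$

For $z\in[0,1]$, let $\psi(z)=c_{1/2}\int_1^\infty(1-z^v)v^{-3/2}\mathrm dv$. By (A.1),
$$
|\theta|=c_{1/2}\int_0^u(1-e^{-v|\theta|^2})v^{-3/2}\mathrm dv+u^{-1/2}\psi(e^{-u|\theta|^2}).
$$
For $0<z<1$,
$$
|\psi'(z)|\le c_{1/2}\int_0^\infty z^vv^{-1/2}\mathrm dv=\frac1{2\sqrt{\log(1/z)}}\le\frac1{2\sqrt{1-z}}.
$$
Thus $t\mapsto\psi(\cos^2(t/2))$ is even, periodic and Lipschitz. By Jackson's theorem it is within $C/L$ of a cosine polynomial of degree $L$. Equivalently, some polynomial $\sum_{l=0}^La_lz^l$ is within $C/L$ of $\psi$ on $[0,1]$. Its Chebyshev coefficients are bounded. The absolute coefficients of the $l$th Chebyshev polynomial on $[0,1]$ sum to at most $6^l$. Hence $\sum_l|a_l|\le C6^L$.

Define
$$
\hat d=c_{1/2}\int_0^u(1-g_v)v^{-3/2}\mathrm dv+u^{-1/2}\sum_{l=0}^La_lg_{lu}.
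$$
Then $|\mathbb E\hat d-|\theta||\le Cu^{-1/2}/L\le C\delta$, which gives the bias bound. By (A.4), the centered integral has $L_4$ norm at most
$$
Ce^L\big(N^{-1/2}+\sqrt{Du}/N\big)\le Ce^L\sqrt L\,\delta .
$$
The centered sum has $L_4$ norm at most $CL\delta(6e)^L\le C\delta e^{3L}$. ∎

## B Technical Proofs

**Proof of Proposition 3.1**

(i) The $Y_t$ are i.i.d. Double-centering $\hat d$ with respect to their law leaves (2.1) unchanged, and gives a kernel of $L_4$ norm at most $C(1+\tau+\eta)$. Lemma A.1 applies to each of the three terms of (2.1). Hence $\|mV_n(k;\hat a)\|_2\le C(1+\tau+\eta)^2$, where $\hat a_{ij}=\hat d(Y_i,Y_j)$. Sum the squares with weights $k^{-2}$.

(ii) Let $\bar a=\mathbb E(\hat a\mid X)$ and $a_{ij}=d(X_i,X_j)$. Hölder's inequality gives $\|V_n(k;\bar a)-V_n(k;a)\|_2\le C\tau(1+\tau)$.

The difference $V_n(k;\hat a)-V_n(k;\bar a)$ is an average of terms of $L_2$ norm at most $C\eta(1+\tau+\eta)$. Each term is indexed by eight time points. If the sixteen points of two terms are distinct, the terms are conditionally independent and centered given $X$. The other pairs form a fraction at most $C/m$. The average therefore has $L_2$ norm at most $C\eta(1+\tau+\eta)m^{-1/2}$. Since $(m/n)m^{-1/2}\le n^{-1/2}$, the triangle inequality in weighted $\ell_2$ proves the claim.

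(iii) We have $\|\,|\phi_t|\,\|_8\le2$. Put $\beta(0)=1$. We use the following form of Yoshihara's (1976) inequality. Replacing two blocks at distance $h$ by independent copies changes the mean of a function by at most $2M\beta(h)^{1/2}$, if its $L_2$ norm is at most $M$ under both laws. In particular, $|C_k|^2\le C\beta(k)$.

Let $\gamma_h=\mathbb E\langle\phi_0,\phi_h\rangle\langle\phi_{-k},\phi_{h-k}\rangle-|C_k|^2$. For $h\ge k$, separating $\{-k,0\}$ from $\{h-k,h\}$ gives $|\gamma_h|\le C\beta(h-k)^{1/2}$. For $0\le h<k$, separating $h$ from the other times gives $|\gamma_h|\le C\beta(h)^{1/2}+|C_k|^2\le C\beta(h)^{1/2}$. Thus $\sum_{h\ge0}|\gamma_h|\le C$, uniformly in $k$.

Let $\bar\phi$ and $\bar\phi'$ be the averages of $\phi_i$ and $\phi_{i-k}$ over $k<i\le n$. Expanding $|\bar\phi|^4$ and separating the largest of the four indices gives $\mathbb E|\bar\phi|^4\le C/m$. Consequently,
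$$
\hat C_k=\frac1m\sum_{i>k}\phi_i\otimes\phi_{i-k}-\bar\phi\otimes\bar\phi'\quad\text{satisfies}\quad\mathbb E|\hat C_k-C_k|^2\le C/m .
$$

Put $G_{iq}=(\phi_i-\phi_q)\otimes(\phi_{i-k}-\phi_{q-k})$. Expanding shows that $V_n(k;a)$ is the average of $\langle G_{iq},G_{jr}\rangle$ over distinct indices. The average over all indices is $4|\hat C_k|^2$, and the two averages differ by $O(1/m)$ in $L_1$. Also $|\hat C_k|^2\ge|C_k|^2/2-|\hat C_k-C_k|^2$. For $k\le n/2$ we obtain
$$
V_n(k;a)\ge V(k)/2-R_k,\qquad R_k\ge0,\qquad\mathbb ER_k\le C/n .
$$

Let $\Delta_n^2=\sum_{k\le n/2}k^{-2}V(k)^2$. Then $\Delta-\Delta_n\le(2/n)\sum_kV(k)\le C/n$, so we may assume $\Delta_n>0$. The weights $\omega_k=V(k)/(k^2\Delta_n)$, $k\le n/2$, are nonnegative and sum to at most $\pi/\sqrt6$. By the Cauchy–Schwarz inequality,
$$
T_n\ge\frac12\sum_{k\le n/2}\omega_kV_n(k;a)\ge\frac{\Delta_n}4-\frac12\sum_{k\le n/2}\omega_kR_k .
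$$
This proves (iii). ∎

**Proof of Theorem 3.1**

(i) *Lower bound.* It suffices to treat the two terms of $r_{n,N}$ separately. In (A.3), take
$$
x(b,w)=(\tfrac14+w)\delta_0+(\tfrac14-w)\delta_{1/3}+\tfrac12\delta_{(2+b)/3},\qquad|w|\le\tfrac14,
$$
where $\delta_y$ is the point mass at $y$. Then $W_p^p=3^{-p}(|b-b'|/2+|w-w'|)$, so Lemma A.4 applies with $\vartheta=1/p$.

First let $\lambda_b$ put masses $1/2+b\epsilon$ and $1/2-b\epsilon$ at $0$ and $1/4$. Then $V(1)\ge c\epsilon^2$. By data processing we may take $h=4\epsilon^2$. The choice $\epsilon=\alpha/(2\sqrt n)$ gives the term $1/n$.

Next let $J=\min(N,\lceil16\log n\rceil)$ and $R=\frac14\sqrt{J/N}$. Let $\lambda_b$ be the law of $\pm R\sqrt S$, where $S\sim G_b$ and the sign is independent and fair. Lemmas A.2–A.4 give
$$
V(1)\ge c(R/J)^{1/p}\ge c(NJ)^{-1/(2p)}.
$$
Let $\ell_w$ be the likelihood ratio of $N$ draws from $x(b,w)$ with respect to $N$ draws from $x(b,0)$. Under the latter law, $\mathbb E\ell_w\ell_{w'}=(1+8ww')^N$. The odd moments of $\lambda$ vanish, as do its even moments up to order $2J$. Hence
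$$
\Big\|\int\ell_w\,\mathrm d\lambda\Big\|_2^2\le\sum_{j>J}\binom N{2j}(8R^2)^{2j}\le\sum_{j>J}\frac{(J/2)^{2j}}{(2j)!}\le(e/4)^J.\tag{B.1}
$$
The first sum is zero if $J=N$. Otherwise $(e/4)^J\le n^{-6}$. Thus $h=n^{-3}$ is admissible in Lemma A.4(ii), and the lower bound follows.

(ii) *Poisson samples.* We now construct an estimator satisfying (3.2). Use the notation of Lemma A.5, with $L$ to be chosen in step (v), and put $\delta=\omega_0^{-1/p}\le2$.

Suppose for now that an unlimited supply of draws from each distribution $\mu$ is available. Take two disjoint samples whose sizes are independent Poisson variables with mean $\bar N$. These are independent Poisson processes with intensity $\bar N\mu$. Primes denote the corresponding quantities for a second distribution $\mu'$. We shall find $\hat d$ such that
$$
|\mathbb E\hat d-W_p(\mu,\mu')|\le C\delta,\qquad\|\hat d-W_p(\mu,\mu')\|_4\le C\delta e^{C_1L},\tag{B.2}
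$$
where $C_1\ge1$ depends only on $p$.

(iii) *The case $p=1$.* Let $F$ be the distribution function of $\mu$, and let $M(y)$ count the first sample in $[0,y]$. Put
$$
\hat d=\int_0^1\iint|q-q'|\,f_{M(y)}(q)f_{M'(y)}(q')\,\mathrm dq\,\mathrm dq'\,\mathrm dy .
$$
We have $W_1=\int|F-F'|$, and $|q-q'|$ differs from $|F(y)-F'(y)|$ by at most $|q-F(y)|+|q'-F'(y)|$. The function $\mathbb Ef_{M(y)}$ is a fixed Schwartz kernel of integral one, centered at $F(y)$ and rescaled to width $1/\omega_0$. This gives the first bound in (B.2). Lemma A.5 and independence give the second.

(iv) *The case $1<p\le2$.* Let $\mathcal D_j$ be the dyadic partition of $[0,1]$ into $2^j$ intervals. We use the bound
$$
W_p^p(\mu,\mu')\le2^p\sum_{j\ge1}2^{-pj}\sum_{I\in\mathcal D_j}|\mu(I)-\mu'(I)|;\tag{B.3}
$$
see Dereich et al. (2013) and, for this form, Weed and Bach (2019, Proposition 1).

Let $K=2^{j_0}$ be the least power of two with $K\ge L^{1/(2p-1)}$, and write $\mathcal D_{j_0}=\{I_1,\dots,I_K\}$. For $q\in\mathbb R^K$, put $q(I)=\sum_{I_l\subset I}q_l$ and
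$$
|q|_*=\sum_{j=0}^{j_0}2^{-pj}\sum_{I\in\mathcal D_j}|q(I)|\le2\sum_l|q_l| .
$$

*Reconstruction from cell masses.* Let $\theta_l=\mu(I_l)$, and let $\mu_l$ be the conditional law of $\mu$ on $I_l$. Let $\hat\mu_l$ be the empirical law of the second sample in $I_l$. Use the point mass at the left endpoint of $I_l$ when either law is undefined.

For $q\in\mathbb R^K$, let $\bar q$ be a measurably chosen nearest probability vector in $|\cdot|_*$. Set $\hat\mu[q]=\sum_l\bar q_l\hat\mu_l$. We have $|\bar q-\theta|_*\le2|q-\theta|_*$. For the pair $\hat\mu[q],\hat\mu[\theta]$, the inner sum in (B.3) is constant in $j\ge j_0$. Hence
$$
W_p(\hat\mu[q],\mu)\le C|q-\theta|_*^{1/p}+\rho\le C\delta(1+\omega_0|q-\theta|_*)+\rho,\tag{B.4}
$$
where $\rho=W_p(\hat\mu[\theta],\mu)$.

Transport within cells gives $\rho^p\le K^{-p}\sum_l\theta_lE_l$, where $E_l$ is the Kolmogorov distance between $\hat\mu_l$ and $\mu_l$. A Poisson variable $M$ satisfies $\mathbb E(M+1)^{-2}\le2(\mathbb EM)^{-2}$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\|E_l\|_4\le C(\bar N\theta_l)^{-1/2}$ when $\theta_l>0$. Thus $\|\rho^p\|_4\le CK^{1/2-p}\bar N^{-1/2}\le C/\omega_0$, and $\|\rho\|_4\le C\delta$.

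*A band-limited perturbation.* Put $t_j=c_p\omega_02^{-j(p-1)/2}$, with $c_p$ so small that $t_0+\sum_{j\ge0}t_j\le\omega_0$. Let $Z$ and $Z_I$ be i.i.d. with density proportional to $\{\sin(y/4)/y\}^4$. They are integrable, and their characteristic function vanishes outside $[-1,1]$. Define a random vector $\zeta\in\mathbb R^K$ by
$$
\zeta([0,1])=Z/t_0,\qquad\zeta(I_+)-\zeta(I_-)=Z_I/t_j\quad(I\in\mathcal D_j,\ j<j_0),
$$
where $I_\pm$ are the halves of $I$. Since $|\zeta(I_+)|+|\zeta(I_-)|\le|\zeta(I)|+|Z_I|/t_j$,
$$
\mathbb E|\zeta|_*\le\frac C{\omega_0}\sum_{j\ge0}2^{-pj}2^{j(p+1)/2}\le\frac C{\omega_0}.\tag{B.5}
$$
Regard $\omega\in\mathbb R^K$ as a step function, and expand it as $a+\sum_Ia_I(\mathbf 1_{I_+}-\mathbf 1_{I_-})$. The characteristic function of $\zeta$ vanishes at $\omega$ unless $|a|\le t_0$ and $|a_I|\le t_j$ for every $I\in\mathcal D_j$. It is therefore supported in $[-\omega_0,\omega_0]^K$.

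*The estimator.* Let $M_l$ count the first sample in $I_l$. Let $\Gamma$ be the convolution of the law of $\zeta$ with the signed density $\prod_lf_{M_l}(q_l)$. Its total mass is one. By Lemma A.5 and the support property just proved, $\mathbb E\Gamma$ is exactly the law of $\theta+\zeta$. Define
$$
\hat d=\iint W_p(\hat\mu[q],\hat\mu'[q'])\,\Gamma(\mathrm dq)\,\Gamma'(\mathrm dq').
$$
The four samples are independent, so (B.4) and (B.5) give the bias bound in (B.2).

Let $\Xi_l$ be the variable of Lemma A.5 for $M_l$. By (B.5),
$$
\int(1+\omega_0|q-\theta|_*)\,|\Gamma|(\mathrm dq)\le C\prod_l\Xi_l .
$$
The $\Xi_l$ are independent and $\sum_l\theta_l=1$, so $\|\prod_l\Xi_l\|_4\le(CL^2)^Ke^{CL}$. This is at most $e^{C'L}$, because $K\le2L^{1/(2p-1)}$ and $p>1$. By (B.4),
$$
|\hat d-W_p(\mu,\mu')|\le C(\delta+\rho+\rho')\prod_l\Xi_l\Xi_l' .
$$
Independence now gives the second bound in (B.2).

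(v) *Return to $N$ draws.* Take $L=\max\{1,\min(N,\log n)/(24C_1)\}$. For each distribution, the two Poisson sizes have a sum exceeding $N$ with probability at most $e^{-N/6}$. If this happens for either distribution, reset $\hat d$ to zero. The estimator now uses only the available draws.

By (B.2), the reset changes the mean by at most $C(1+\delta e^{C_1L})e^{-N/12}\le C\delta$, where we use $\delta\ge c/N$. It increases the $L_4$ error by at most $Ce^{-N/24}\le C\delta$. Finally, $e^{C_1L}\le Cn^{1/4}$. Thus (3.2) holds with $\delta\asymp\{N\min(N,\log n)\}^{-1/(2p)}$, and Proposition 3.1 completes the proof. ∎

**Proof of Remark 3.2**

Take nonzero smooth functions $\psi_1,\psi_2$, bounded by one, with integral zero and with supports in $(0,1/2)$ and $(1/2,1)$. Let $x(b,w)$ have density $1+w\psi_1+b\psi_2/4$. Its quantile function on $(0,1/2)$, denoted by $Q_w$, depends only on $w$. Then $W_2^2=a|b-b'|+|Q_w-Q_{w'}|^2$ for some $a>0$. Also $|Q_w-Q_0|\ge c|w|$, because $W_2\ge W_1$.

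Use the moment-matched laws from step (i) above. Lemma A.3, applied to $Q_w-Q_0$, and Lemma A.4 give $V(1)\ge c(NJ)^{-1/2}$. Since $\mathbb E\ell_w\ell_{w'}=(1+ww'\int\psi_1^2)^N$, the bound (B.1) still holds. ∎

**Proof of Theorem 3.2**

(i) *Lower bound.* In (A.3), take $x(b,w)=be_1/2+w$ with $w\perp e_1$. If $\|\,|\xi|_s\|_4\le1/2$ under both $\lambda_b$, the series and its null version belong to Model F. Lemma A.4 then applies with $\varrho=|w-w'|^2$ and $\vartheta=1/2$. The two-point example from the proof of Theorem 3.1, placed on $\{0,2^{-s-1}e_2\}$, gives the term $1/n$.

For the other terms, let $J=\lceil16\log n\rceil$. Let $\lambda_b$ be the law of $R\sqrt S\,U$, where $S\sim G_b$ and, independently, $U$ is uniform on the unit sphere of $\operatorname{span}(e_2,\dots,e_{D+1})$. Lemma A.2 gives $\|\,|\xi|_s\|_4\le CD^sR/J$. Whenever this is at most $1/2$, Lemmas A.3 and A.4 give $V(1)\ge cR/J$.

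The likelihood ratios of the observations satisfy $\mathbb E\ell_w\ell_{w'}=e^{N\langle w,w'\rangle}$. Write $U_1$ for one coordinate of $U$. Moment matching gives
$$
\Big\|\int\ell_w\,\mathrm d\lambda\Big\|_2^2\le\sum_{j>J}\frac{(NR^2)^{2j}\,\mathbb EU_1^{2j}}{(2j)!}\le4^{-J}\,\mathbb E\cosh(2NR^2U_1).
$$
We have $\mathbb E\cosh(yU_1)\le\min(e^y,e^{y^2/(2D)})$ for $y\ge0$. The display is therefore at most $(e/4)^J\le n^{-6}$, provided that $2NR^2\le\max(J,\sqrt{DJ})$.

For a small constant $c_1$, both this condition and the smoothness condition hold for each of the choices
$$
D=1,\ R=c_1\sqrt{J/N};\qquad\qquad D=\lfloor(N^2J^3)^{1/(4s+1)}\rfloor,\ R=c_1(DJ)^{1/4}N^{-1/2}.
$$
They give $R/J\asymp(NJ)^{-1/2}$ and $R/J\asymp(NJ^{3/2})^{-2s/(4s+1)}$, respectively. Apply Lemma A.4(ii) with $h=n^{-3}$.

(ii) *Upper bound.* Let $L=\lceil(\log n)/12\rceil$. Let $\mathcal G$ be the set of integer powers of two in $[\max\{n^{-1},(NL)^{-1/2}\},1]$. For $\delta\in\mathcal G$, let $\hat T_{n,\delta}$ use the estimator of Lemma A.6, for which $\eta\le C\delta n^{1/4}$. Reject when $\max_{\delta\in\mathcal G}\hat T_{n,\delta}/\delta$ exceeds a constant.

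Under $H_0$ we have $\tau\le C$, and Proposition 3.1(i) gives
$$
\sum_{\delta\in\mathcal G}\delta^{-2}\,\mathbb E\hat T_{n,\delta}^2\le C\sum_{\delta\in\mathcal G}\{(n\delta)^{-2}+\delta^2/n\}\le C .
$$
These constants are universal. A threshold depending only on $\alpha$ therefore gives level $\alpha/2$.

For the power, take the least $\delta\in\mathcal G$ with $\delta\ge(NL^{3/2})^{-2s/(4s+1)}$. Then $\delta\le Cr_{n,N}$ and $D^{-s}\le\delta$. Since $|x-\Pi_Dx|\le D^{-s}|x|_s$, condition (3.2) holds. Proposition 3.1(ii) and (iii) give $\mathbb E(\Delta/4-\hat T_{n,\delta})_+\le Cr_{n,N}$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 4.1**

(i) *Choice of a direction.* Write $A=A_n$ and $\Sigma=AA^*$. Put $J=\lceil16\log n\rceil$, $D=\lfloor(NJ^2)^{1/(2s+1)}\rfloor$ and $R=c_1\sqrt{D/N}$, with $c_1\le1/4$ small. Define
$$
\Lambda(v)=\log\det(I+4v\Sigma/N),\qquad q_j(v)=v\big\langle Ae_j,(I+4v\Sigma/N)^{-1}Ae_j\big\rangle .
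$$
Both are nondecreasing in $v$. The inequality $y/(1+y)\le\log(1+y)$ gives $\sum_jq_j(v)\le N\Lambda(v)/4$. Choose $v_*$ with $\Lambda(v_*)=J$. By averaging, some $j\in\{2,\dots,D+1\}$ satisfies
$$
q_j(v_*)\le\frac{NJ}{2D},\qquad|Ae_j|^2\le\frac{2|A|_{\rm HS}^2}D.\tag{B.6}
$$

Let $\lambda_b$ be the law of $\pm R\sqrt S$ with $S\sim G_b$, and use (A.3) with $x(b,w)=be_1/2+we_j$. Since $D^sR/J\le c_1$, this series belongs to Model F. Lemmas A.2–A.4 give
$$
V(1)\ge cR/J\ge c(NJ^2)^{-s/(2s+1)}.
$$
Put $X_t^0=B_te_1/2$. By (B.6) and Assumption 4.1,
$$
R|Ae_j|\le h_n,\qquad\big\|\,|\hat X_t-X_t^0|\,\big\|_4\le Ch_n.\tag{B.7}
$$

(ii) *The effect of smoothing.* Let $\nu_b$ be the law of $\xi Ae_j+N^{-1/2}A\varepsilon_t$ when $\xi\sim\lambda_b$. Gaussian integration and (A.1) give $\mathcal E(\nu_0,\nu_1)=c_{1/2}\int_0^\infty M_vv^{-3/2}\mathrm dv$, where
$$
M_v=e^{-\Lambda(v)/2}\iint e^{-q_j(v)(w-w')^2}\,\mathrm d\lambda\,\mathrm d\lambda .
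$$
For $v\ge v_*$, we have $M_v\le4e^{-J/2}$. For $v\le v_*$, (B.6) gives $q_j(v)(w-w')^2\le2c_1^2J$. The first $J$ Taylor terms of the exponential integrate to zero, so
$$
M_v\le4(2c_1^2J)^J/J!\le4e^{-J}.
$$
Subtracting only the constant term gives $M_v\le16vR^2|Ae_j|^2\le16v$ for all $v$, once $h_n\le1$. Therefore $\mathcal E(\nu_0,\nu_1)\le Ce^{-J/4}\le Cn^{-4}$.

Let $\mu_b=\mathbb E\{\phi(\hat X_t)\mid B_{t-1}=b\}$. Conditioning further on $B_t$ translates both $\nu_b$ by the same vector, which preserves their energy distance. By (A.2), $|\mu_1-\mu_0|\le Cn^{-2}$.

(iii) *Comparison of the statistics.* Put
$$
\Phi_t=\phi(\hat X_t)-\mu_{B_{t-1}},\qquad\Phi_t^0=\phi(X_t^0)-\mathbb E\phi(X_t^0).
$$
Both are functions of the 1-dependent sequence $U_t=(B_{t-1},B_t,\xi_t,\varepsilon_t)$, and both are martingale differences. In particular, $\mathbb E\Phi_t=0$ and $\mathbb E(\Phi_t\otimes\Phi_{t-k})=0$ for $k\ge1$, and likewise for $\Phi^0$. By (B.7), $\|\,|\Phi_t-\Phi_t^0|\,\|_8\le C\sqrt{h_n}$.

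Let $a'_{ij}=-2\langle\Phi_i,\Phi_j\rangle$ and $a^0_{ij}=-2\langle\Phi_i^0,\Phi_j^0\rangle$. Apply Lemma A.1 to the differences between the corresponding terms of (2.1). This gives
$$
n\|T_n(a')-T_n(a^0)\|_2\le C\sqrt{h_n}.
$$
Up to terms $f_i+f_j$, the array $a^0$ is the distance array of $X^0$. Up to such terms, $a'$ differs from the distance array of $\hat X$ by $O(n^{-2})$ in $L_4$, by step (ii). Hence the values of $\mathrm{CvM}_n^{1/2}$ for $\hat X$ and $X^0$ differ by $o_p(1)$.

(iv) *Comparison of the bootstraps.* By (B.7), corresponding $\mathcal U$-centered distances for $\hat X$ and $X^0$ differ by $O(h_n)$ in $L_4$. Use the same signs for both samples. Orthogonality of the products of signs shows that the two values of $mV_n^*(k)$ differ by $O(h_n)$ in $L_2$, uniformly in $k$. The square roots of the two bootstrap statistics thus differ by $o_p(1)$.

The series $X^0$ is i.i.d. on two fixed points. For i.i.d. objects with a finite fourth moment in a space of strong negative type, Jiang et al. (2024, Corollary 3.1 and Theorem 4.2) show that $\mathrm{CvM}_n$ converges in law, and that its conditional bootstrap law converges to the same limit in probability. Here that limit is a positive multiple of $\sum_kk^{-2}(Z_k^2-1)^2$, with independent standard normal $Z_k$. Its distribution function is continuous. By steps (iii) and (iv), both convergence statements also hold for $\hat X$. The rejection probability therefore tends to $\alpha$. ∎

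## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics*, 39:2330–2355.

Chang, J., Jiang, Q., Qiao, X., and Yang, L. (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.

Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.

Davis, R. A., Matsui, M., Mikosch, T., and Wan, P. (2018). Applications of distance correlation to time series. *Bernoulli*, 24:3087–3116.

Dehling, H., Matsui, M., Mikosch, T., Samorodnitsky, G., and Tafakori, L. (2020). Distance covariance for discretized stochastic processes. *Bernoulli*, 26:2758–2789.

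Dereich, S., Scheutzow, M., and Schottstedt, R. (2013). Constructive quantization: approximation by empirical measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:1183–1203.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics*, 2.

Jiang, F., Gao, H., and Shao, X. (2024). Testing serial independence of object-valued time series. *Biometrika*, 111. Statement numbers refer to arXiv:2302.12322.

Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64:6672–6706.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Li, M., Xu, Y., and Zhou, Z. (2026). Testing for serial independence via auto Hilbert–Schmidt independence criterion. arXiv:2605.22025.

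Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability*, 41:3284–3305.

Miao, R., Zhang, X., and Wong, R. K. W. (2023). A wavelet-based independence test for functional data with an application to MEG functional connectivity. *Journal of the American Statistical Association*, 118. arXiv:2009.11452.

Milošević, B. and Petrović, A. (2026). Testing independence in the presence of measurement errors via generalized distance correlation. arXiv:2612.04179.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, 21:169–184.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42:2382–2412.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35:2769–2794.

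Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25:2620–2648.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35:237–252.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics*, 44:2281–2321.

Zhou, Z. (2012). Measuring nonlinear dependence in time-series, a distance correlation approach. *Journal of Time Series Analysis*, 33:438–457.
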